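\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clconv}{\overline{conv}}
\DeclareMathOperator{\cl}{cl}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\xlp}{\bar{x}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\title{\bf First points, reverse polars, and a short proof\\ of the smallest generator theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The reverse polar of a set records the cuts that separate the origin from it.
  Serrano proved that among the closed convex sets with a given reverse polar
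  there is a smallest one, the closed convex hull of the visible points.
  We give a short proof from first principles. Given two closed convex sets with
  the same reverse polar, we look at the first point of their \emph{union} on a
  ray. One separation shows that this point lies in both sets, and minimality
  follows. The argument needs neither shadows nor a bipolar theorem, and an
  empty reverse polar is not a special case.

  We also give short proofs of Serrano's two companion theorems on smallest
  generators, and we extend one of them to unbounded sets.

  {\bf Keywords:} Separation problem, Reverse polar, Visible points, Cutting
  planes.
\end{abstract}

\section{Introduction}

A cutting plane method has to separate an infeasible point $\xlp$ from a set
$S \subseteq \R^n$. Place $\xlp$ at the origin. After scaling, the separating
inequalities are the elements of the \emph{reverse polar}~\cite{Balas}
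\[
  S^0 = \{ \alpha \in \R^n : \alpha^\T x \geq 1 \text{ for all } x \in S \}.
\]
Any set with the same reverse polar can stand in for $S$ in this task.
Serrano~\cite{Serrano} calls such a set a \emph{generator} of $S^0$, and uses
small generators to strengthen cuts in mixed-integer nonlinear programming
(MINLP). The main theorem of that paper, \cite[Theorem 17]{Serrano}, says the
following.
\begin{quote}
  The closed convex hull of the points of $\clconv S$ that are visible from the
  origin generates $S^0$, and it lies in every closed convex generator.
\end{quote}

\begin{example}
  The triangle with vertices $(1,0)$, $(0,1)$, $(3,3)$ and the trapezoid
  $\{x \in \R^2_+ : 1 \leq x_1 + x_2 \leq 2\}$ both have reverse polar
  $[1,\infty)^2$. Neither contains the other, but every ray from the origin that
  meets them enters both at the same point. These entry points form the segment
  from $(1,0)$ to $(0,1)$, which is the smallest closed convex generator.
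\end{example}

Our proof explains why this always happens. If a ray reached one set before the
other, a hyperplane could be placed in the gap. It would give a cut that is valid
for the second set and not for the first.

Two routes to minimality appear in~\cite{Serrano}. The proof of Theorem~17 there
sets aside the case $S^0 = \emptyset$, and then treats two further cases, each
with its own separation. The proof of Theorem~19 there shows, when
$S^0 \neq \emptyset$, that closed convex generators have the same visible points.
For this it quotes Ruys's formula
$(S^0)^0 = [1,\infty)\clconv S$~\cite[Property 9.2.2]{Ruys} and uses a lemma on
the visible points of \emph{shadows}, the sets of the form $[1,\infty)A$. The
shadow lemma also supplies the generating property. We know of no other proofs.

We keep one ingredient of these arguments, the separation of a segment from a
convex set. This step is standard. Deutsch, Hundal and Zikatanov~\cite{DHZ} use
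it to characterize visible points, and it underlies the bipolar theorem for
reverse polars, for which see also~\cite{FMP,Schneider}. We include its proof.

\paragraph{Contributions}
We prove the main theorem in full (Theorem~\ref{thm:convex}) using only the three
short statements of Section~\ref{sec:visible}. The simplification comes from
passing to the union of the two sets being compared. This makes their roles
symmetric, so that a single separation replaces the three cases of the first
route, and the bipolar formula and shadow lemma of the second.

We then reprove \cite[Theorems 18 and 19]{Serrano} as Theorems~\ref{thm:inter}
and~\ref{thm:closed}, without the theorems of Straszewicz and Minkowski used
there. Theorem~\ref{thm:closed} is stronger than the original: it determines when
a smallest closed generator exists, for any $S$ with $S^0 \neq \emptyset$.
Section~\ref{sec:minlp} obtains the visible points of a quadratic constraint from
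one identity. The extended formulation for polynomial constraints
in~\cite{Serrano} is a separate matter, which we do not revisit.

\paragraph{Definitions and notation}
We write $\cl$, $\conv$ and $\clconv$ for closure, convex hull and closed convex
hull, and $[0,1]x$ for the segment from $0$ to $x$. The norm is Euclidean. For any
set $A$, $\ext A$ consists of the points of $A$ that are not convex combinations
of other points of $A$. Since each set $\{x : \alpha^\T x \geq 1\}$ is closed and
convex, the definition of the reverse polar gives
\begin{equation} \label{eq:basic}
  A^0 = (\cl A)^0 = (\conv A)^0 = (\clconv A)^0,
  \qquad A \subseteq B \implies B^0 \subseteq A^0 .
\end{equation}

\section{Visible points and the reverse polar} \label{sec:visible}

In this section we show that visible points determine the reverse polar and that,
for closed convex sets, the converse holds.

\begin{definition}[\cite{DHZ}]
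  The set of \emph{visible points} of a closed set $A \subseteq \R^n$ is
  \[
    V_A = \{ x \in A : [0,1]x \cap A = \{x\} \}.
  \]
\end{definition}

If $0 \in A$, this gives $V_A = \{0\}$, as in~\cite{Serrano}. For $y \in A$ there
is a least $t \in [0,1]$ with $ty \in A$, because $A$ is closed. We call $ty$ the
\emph{first point} of $A$ on $[0,1]y$. By the choice of $t$, it is visible.

We start with \cite[Proposition 8]{Serrano}.

\begin{proposition} \label{prop:generate}
  If $A \subseteq \R^n$ is closed, then $V_A^0 = A^0$.
\end{proposition}
\begin{proof}
  We have $A^0 \subseteq V_A^0$ because $V_A \subseteq A$. Let $\alpha \in V_A^0$
  and $y \in A$, and let $ty$ be the first point of $A$ on $[0,1]y$. Then
  $t\,\alpha^\T y \geq 1$ with $t \in [0,1]$, so $\alpha^\T y \geq 1$.
\end{proof}

Next comes the separation step, with the usual nearest point proof.

\begin{lemma} \label{lemma:segment}
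  If a closed convex set $C$ misses the segment $[0,1]x$, then some
  $\alpha \in C^0$ satisfies $\alpha^\T x < 1$.
\end{lemma}
\begin{proof}
  For $C = \emptyset$ take $\alpha = 0$. Otherwise, as the segment is compact,
  there are $p \in C$ and $q \in [0,1]x$ at minimum distance. Put
  $u = p - q \neq 0$. Moving $p$ towards $y \in C$, or $q$ towards
  $z \in [0,1]x$, cannot decrease the distance. Hence
  $u^\T z \leq u^\T q < u^\T p \leq u^\T y$. Taking $z = 0$ gives $u^\T p > 0$,
  and taking $z = x$ shows that $\alpha = u/(u^\T p)$ works.
\end{proof}

The following proposition is the core of the proof.

\begin{proposition} \label{prop:same}
  If $C$ and $K$ are closed convex sets with $C^0 = K^0$, then $V_C = V_K$.
\end{proposition}
\begin{proof}
  Let $v \in V_K$, and let $x$ be the first point of $C \cup K$ on $[0,1]v$.
  If one of the two sets did not contain $x$, it would miss all of $[0,1]x$. By
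  Lemma~\ref{lemma:segment}, its reverse polar would contain an $\alpha$ with
  $\alpha^\T x < 1$. This is impossible, since $x$ lies in the other set, which
  has the same reverse polar. So $x \in C \cap K$.

  The only point of $K$ on $[0,1]v$ is $v$, so $x = v$. Thus $v$ lies in $C$ and
  no point of $C$ precedes it, that is, $v \in V_C$. The other inclusion follows
  by symmetry.
\end{proof}

\section{The smallest generators} \label{sec:smallest}

\subsection{Motivation}

Questions 9--11 of~\cite{Serrano} ask for the smallest closed generator, the
smallest closed convex generator, and the smallest closed convex set whose
intersection with $S$ is a generator. The second question is the subject of the
main theorem, and Section~\ref{sec:visible} contains all that it requires.

The first question is answered in~\cite{Serrano} for compact sets. Two examples
from that paper show that unbounded sets can behave in either way.

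\begin{example} \label{ex:unbounded}
  For $S = \{x \in \R^2_+ : |x_1 - x_2| \geq 1\}$, the visible points of
  $\clconv S$ form the segment from $(1,0)$ to $(0,1)$. Its two extreme points
  generate $S^0$, and they form the smallest closed generator.

  For $S = \R_+ \times \{1\}$, every point is visible and $(0,1)$ is the only
  extreme point. It does not generate $S^0$, since it satisfies
  $-x_1 + x_2 \geq 1$. Here no smallest closed generator exists.
\end{example}

We will see that whether the extreme visible points generate $S^0$ is always the
deciding test.

\subsection{Preliminaries}

The lemmas below serve only the two companion theorems. \emph{None of them is used
for the main theorem.} The first is \cite[Proposition 15.19]{DHZ}, with the
computation there reduced to one formula.

\begin{lemma} \label{lemma:face}
  Let $K$ be closed and convex with $0 \notin K$. If
  $v = \sum_i \lambda_i y_i \in V_K$ is a convex combination of points
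  $y_i \in K$ with all $\lambda_i > 0$, then every $y_i$ lies in $V_K$.
\end{lemma}
\begin{proof}
  Suppose that $t y_1 \in K$ for some $t \in [0,1)$. Then
  $w = \lambda_1 + t(1 - \lambda_1)$ exceeds $t$, and
  \[
    \frac{t}{w}\, v = \frac{\lambda_1}{w}\,(t y_1)
      + \sum_{i \geq 2} \frac{t \lambda_i}{w}\, y_i \in K .
  \]
  As $v \neq 0$, this contradicts $v \in V_K$.
\end{proof}

The second lemma is a classical fact, going back to Milman for compact sets and to
Klee~\cite{Klee} for unbounded ones. It is derived in~\cite[Lemma 16]{Serrano}
from Straszewicz's theorem. We project onto a small sphere instead, and use that
the convex hull of a compact subset of $\R^n$ is
compact~\cite[Theorem 17.2]{Rockafellar}.

\begin{lemma} \label{lemma:sphere}
  Let $D$ be closed and $L = \clconv D$. Every $e \in L \setminus D$ is a convex
  combination of points of $L \setminus \{e\}$.
\end{lemma}
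\begin{proof}
  Translate so that $e = 0$. Choose $\rho > 0$ with $\|d\| \geq \rho$ for all
  $d \in D$, and let $P = \{y \in L : \|y\| = \rho\}$. Since $0 \in L$, each
  $d \in D$ equals $sy$ for some $y \in P$ and $s \geq 1$. Therefore
  $(\conv P)^0 = P^0 \subseteq D^0 = L^0 = \emptyset$. As $\conv P$ is compact,
  Lemma~\ref{lemma:segment} with $x = 0$ gives $0 \in \conv P$.
\end{proof}

The third lemma combines two familiar devices, tilting an inequality until it is
tight and choosing a farthest point.

\begin{lemma} \label{lemma:tilt}
  Let $K$ be closed and convex with $0 \notin K$, and let $\alpha \in \R^n$. If
  $N = \{x \in K : \alpha^\T x < 1\}$ is nonempty and bounded, then $N$ meets
  $\ext V_K$.
\end{lemma}
\begin{proof}
  Lemma~\ref{lemma:segment} with $x = 0$ provides $\gamma \in K^0$. The function
  $(1 - \alpha^\T x)/\gamma^\T x$ is continuous on $K$ and positive exactly on
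  the bounded set $N$. So it attains a maximum $r > 0$ on $K$, and its maximizers
  form a compact set $F \subseteq N$. With $\beta = \alpha + r\gamma$, we have
  $\beta^\T x \geq 1$ on $K$, with equality exactly on $F$.

  Let $e$ be a point of $F$ of largest norm. It is visible, because
  $\beta^\T (te) < 1$ for $t < 1$. If $e$ is a convex combination with positive
  weights of points of $K$, these points lie in $F$. By strict convexity of
  $\|\cdot\|^2$, they all equal $e$. Thus $e \in \ext V_K$.
\end{proof}

\subsection{Results}

We begin with the main theorem. The set $S$ is arbitrary, and $S^0$ may be empty.

\begin{theorem}[{\cite[Theorem 17]{Serrano}}] \label{thm:convex}
  Let $S \subseteq \R^n$ and $K = \clconv S$. Then $(\clconv V_K)^0 = S^0$, and
  every closed convex set $C$ with $C^0 = S^0$ contains $\clconv V_K$.
\end{theorem}
\begin{proof}
  By~\eqref{eq:basic} and Proposition~\ref{prop:generate},
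  $(\clconv V_K)^0 = V_K^0 = K^0 = S^0$. If $C$ is as stated, then
  Proposition~\ref{prop:same} gives $V_K = V_C \subseteq C$, and so
  $\clconv V_K \subseteq C$.
\end{proof}

\begin{remark}
  The one separation in this proof cannot be avoided. For $S = \{0\}$, the theorem
  says that a closed convex set $C$ with $0 \notin C$ has $C^0 \neq \emptyset$,
  which is the separation theorem for a point and a closed convex set.
\end{remark}

We turn to generators obtained by intersecting $S$ with a convex set.

\begin{theorem}[{\cite[Theorem 18]{Serrano}}] \label{thm:inter}
  Let $S \subseteq \R^n$ be such that $K = \conv S$ is closed and $0 \notin K$.
  Then $W = \clconv V_K$ is the smallest closed convex set with
  $(W \cap S)^0 = S^0$.
\end{theorem}
\begin{proof}
  Each point of $V_K$ is a convex combination with positive weights of points of
  $S$, and these lie in $V_K \subseteq W$ by Lemma~\ref{lemma:face}. Hence
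  $V_K \subseteq \conv(W \cap S) \subseteq K$. The outer two sets generate $S^0$,
  so $W \cap S$ does too, by~\eqref{eq:basic}.

  If $C$ is closed and convex with $(C \cap S)^0 = S^0$, then
  Theorem~\ref{thm:convex} gives $W \subseteq \clconv(C \cap S) \subseteq C$.
\end{proof}

The last result concerns generators that are only required to be closed. The
inclusion of $\cl E$ in all of them, and the case of compact $S$, make up
\cite[Theorem 19]{Serrano}.

\begin{theorem} \label{thm:closed}
  Let $S \subseteq \R^n$, $K = \clconv S$ and $E = \ext V_K$, and assume
  $0 \notin K$. The intersection of all closed generators of $S^0$ is $\cl E$.
  Consequently, a smallest closed generator exists if and only if $E^0 = S^0$,
  and then it is $\cl E$. This is the case whenever $S$ is bounded.
\end{theorem}
\begin{proof}
  Let $D$ be a closed generator and $L = \clconv D$. By
  Proposition~\ref{prop:same}, $V_L = V_K$. In particular $0 \notin V_L$, so
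  $0 \notin L$. By Lemmas~\ref{lemma:sphere} and~\ref{lemma:face}, a point of
  $V_L \setminus D$ is a convex combination of other points of $V_L$, and so is
  not in $E$. Hence $E \subseteq D$, and $\cl E \subseteq D$.

  Now let $B$ be a bounded open set disjoint from $E$, and let
  $\alpha \in (K \setminus B)^0$. The set $\{x \in K : \alpha^\T x < 1\}$ lies in
  $B$, so it is empty by Lemma~\ref{lemma:tilt}. Thus $K \setminus B$ is a closed
  generator. Taking for $B$ a small ball around any point outside $\cl E$, we
  obtain the first assertion. The second follows from $(\cl E)^0 = E^0$.

  If $S$ is bounded, take $B = U \setminus \cl E$, where $U$ is an open ball
  containing $K$. The resulting generator is $K \setminus B = \cl E$.
\end{proof}

\section{Applications to MINLP} \label{sec:minlp}

Let $V_S(\xlp) = \xlp + V_{S - \xlp}$ be the set of points of a closed set $S$
that are visible from $\xlp$. By Proposition~\ref{prop:generate}, an inequality
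$\alpha^\T(x - \xlp) \geq 1$ holds on $S$ as soon as it holds on $V_S(\xlp)$. To
exploit this one needs a description of $V_S(\xlp)$. For a quadratic constraint,
the description in~\cite{Serrano} can be read off from Joachimsthal's classical
formula for a quadric along a line.

\begin{theorem}[{\cite[Theorem 25]{Serrano}}]
  Let $C$ be closed and convex, $g(x) = x^\T Q x + b^\T x + c$, and
  $S = \{x \in C : g(x) \leq 0\}$. Let $\xlp \in C$ satisfy $g(\xlp) > 0$, and put
  $\ell(x) = \nabla g(\xlp)^\T x + b^\T \xlp + 2c$. Then
  \[
    V_S(\xlp) = \{x \in C : g(x) = 0,\ \ell(x) \geq 0\}.
  \]
\end{theorem}
\begin{proof}
  Expanding gives
  \[
    g\bigl((1-t)\xlp + tx\bigr)
    = (1-t)\bigl[(1-t)\,g(\xlp) + t\,\ell(x)\bigr] + t^2 g(x).
  \]
  Since $C$ is convex, a point $x \in S$ is visible exactly when this expression
  is positive for all $t \in [0,1)$. Letting $t \to 1$ shows that this forces
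  $g(x) = 0$. When $g(x) = 0$, the condition is that the bracket be positive on
  $[0,1)$, which is equivalent to $\ell(x) \geq 0$.
\end{proof}

\section{Conclusions and outlook}

Closed convex sets with the same reverse polar have the same first point on every
ray, and one separation applied at the first point of their union proves it. The
smallest generator theorem is an immediate consequence. The two companion theorems
need only three further elementary lemmas.

Theorem~\ref{thm:closed} decides when a smallest closed generator exists, provided
$S^0 \neq \emptyset$. We have not obtained a similar criterion for the problem of
Theorem~\ref{thm:inter} when $\conv S$ is not closed. By
\cite[Example 4]{Serrano}, a smallest set may then fail to exist.

\end{document}
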